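\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{example}{Example}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{On the Shape of Completely Mixed Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-person undiscounted stochastic games with finitely many states and actions, played in stationary strategies, with no restriction on who controls the transitions. A completely mixed matrix game is square, and we determine exactly how far this fails for stochastic games. A non-square $m\times n$ state occurs in some completely mixed zero-sum game if and only if $m\le 2n-2$ and $n\le 2m-2$, and three states are then enough. The upper bound comes from a tight support theorem for all zero-sum games: a player who has a stationary optimal strategy has one that uses at most $2n-2$ actions in each state where the opponent has $n\ge2$. We also describe the optimal strategies of every completely mixed zero-sum game. They are all equalizers, and for each player they form the relative interior of a polytope, which is arbitrary up to affine isomorphism. For non-zerosum games the exact condition on a state is $m\le 2n$ and $n\le 2m$, and the equalizer rule can fail at every equilibrium.
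\end{abstract}

\section{Introduction}
Kaplansky \cite{kap} called a matrix game completely mixed if every optimal strategy uses every action. He proved that such a game is square and that each player has a unique optimal strategy, which equalizes the payoff. Through the auxiliary matrices of Shapley \cite{shapley}, these facts pass to discounted zero-sum stochastic games; see also \cite{babu}. The undiscounted games of Gillette \cite{gillette} are harder. Filar \cite{filar} developed Kaplansky's theory for them when one player controls the transitions, and Dubey, Neogy and Ghorui \cite{dubey} extended Filar's results to switching control. Das, Parthasarathy and Ravindran \cite{dpr} showed that if a single-controller zero-sum game is completely mixed, then so are its $\beta$-discounted versions for $\beta$ near $1$. They also gave an equalizer rule for such games, and stated one for completely mixed non-zerosum games with arbitrary transitions.

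Squareness is tied to a bound on supports. By the theorem of Shapley and Snow \cite{snow}, $n$ actions are enough against an opponent with $n$ actions, both in matrix games and in each state of a discounted zero-sum game. Optimal stationary strategies of undiscounted games were studied by Vrieze \cite{vrieze} and by Flesch, Thuijsman and Vrieze \cite{ftv}, and those of reachability games by Bordais, Bouyer and Le Roux \cite{bbl}. We have not found a sharp support bound for undiscounted games, or a description of the completely mixed ones with arbitrary transitions, in earlier work.

In this paper we give both. In zero-sum games the support bound for $n\ge 2$ is $2n-2$ (Theorem \ref{support}). It is attained by completely mixed games with three states (Example \ref{arc}), and we determine all lists of action numbers that a completely mixed zero-sum game can have (Theorem \ref{format}). None of the non-square games has a completely mixed discounted version, so the main theorem of \cite{dpr} does not extend to arbitrary transitions. The equalizer rule does extend, to every completely mixed zero-sum game (Theorem \ref{structure}). Uniqueness is replaced by an explicit description of the optimal strategies as the relative interior of a polytope, and every polytope occurs (Proposition \ref{poly}). For non-zerosum games the sharp bound is $2n$ (Theorems \ref{nzsupport} and \ref{nzformat}). Here the equalizer rule is false (Example \ref{noeq}), which corrects the statement in \cite{dpr}.

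Several ideas are borrowed. The factor $2$ is the one in Steinitz's theorem \cite{steinitz}, and our extremal examples are built on positive bases \cite{davis}. Testing a strategy by local inequalities together with conditions on its recurrent classes is standard; see \cite{hk,bbl}. The perturbation in Theorem \ref{support}(b) is in the spirit of Everett \cite{everett}. The models for our dimension formula and realization result are the theorems on matrix games in \cite{bks,gale}.

\section{Definition and preliminaries}
\begin{definition}[Undiscounted stochastic game]
A game $\Gamma$ has a finite state set $S$. In state $s$, player-1 chooses one of $m_s$ rows and player-2 one of $n_s$ columns. If they choose $(i,j)$, player-$k$ receives $r^k(s,i,j)$ and the next state is $s'$ with probability $q(s'|s,i,j)$. The list $(m_s,n_s)_{s\in S}$ is the \emph{format} of $\Gamma$.

Stationary strategies $f,g$ assign mixed actions $f(s),g(s)$ to the states. They induce a transition matrix $Q=Q(f,g)$ and reward vectors $r^k(f,g)$. The payoff vectors are
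\[\Phi^k(f,g)=Q^*r^k(f,g),\qquad Q^*=\lim_{N\to\infty}\frac1N\sum_{l<N}Q^l .\]
\end{definition}
All strategies below are stationary. Inequalities between vectors or matrices are entrywise, and $e$ denotes a column of ones.

\begin{definition}[Equilibrium and optimal strategies]
A pair $(f,g)$ is a Nash equilibrium (NE) if $\Phi^1(f',g)\le\Phi^1(f,g)$ and $\Phi^2(f,g')\le\Phi^2(f,g)$ for all $f',g'$.

In a zero-sum game we write $r=r^1=-r^2$ and $\Phi=\Phi^1$. The \emph{guarantee} of $f$ is the vector $w_f(s)=\inf_g\Phi(f,g)(s)$. A strategy $f$ is \emph{optimal} if $w_f$ equals the value $v$, and similarly for player-2. The sets of optimal strategies are $O_1$ and $O_2$, and the set of NE is $O_1\times O_2$.
\end{definition}

\begin{definition}[Completely mixed game]
A game is \emph{completely mixed} if it has an NE and every NE gives positive probability to every action of both players in every state.
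\end{definition}

\begin{definition}[Auxiliary matrices]
Given a reward function $r$ and vectors $w,h\in\mathbb R^S$, the \emph{matrices of $(w,h)$} in state $s$ are
\[A_s(i,j)=\sum_{s'}q(s'|s,i,j)w(s')-w(s),\qquad
B_s(i,j)=r(s,i,j)+\sum_{s'}q(s'|s,i,j)h(s')-h(s)-w(s).\]
A mixed action $x$ of player-1 in state $s$ is \emph{safe} for $(w,h)$ if $x^tA_s\ge0$ and, for every column $j$, either $A_s(i,j)\ne0$ for some $i\in\supp x$, or $(x^tB_s)_j\ge0$.
\end{definition}

We use three known results.

\begin{result}[\cite{kap,snow}]\label{matrix}
In an $m\times n$ matrix game, player-1 has an optimal strategy that uses at most $n$ rows. If the game is completely mixed, then $m=n$ and both optimal strategies are unique.
\end{result}

\begin{result}[\cite{shapley}]\label{shap}
A strategy is optimal in the $\beta$-discounted zero-sum game, whose value is $v_\beta$, if and only if in each state $s$ it is optimal in the matrix game $[r(s,i,j)+\beta\sum_{s'}q(s'|s,i,j)v_\beta(s')]_{ij}$. In particular, every state of a completely mixed discounted zero-sum game is square.
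\end{result}

\begin{result}[\cite{hk}]\label{mdp}
For every $f$ there is an $h$ such that the matrices of $(w_f,h)$ satisfy $f(s)^tA_s\ge0$ and $f(s)^tB_s\ge0$ for all $s$. Symmetrically, if $w(s)=\sup_f\Phi(f,g)(s)$ for a given $g$, there is an $h'$ such that the matrices $A_s,B'_s$ of $(w,h')$ satisfy $A_sg(s)\le0$ and $B'_sg(s)\le0$ for all $s$.
\end{result}
Result \ref{mdp} is the superharmonicity of the value of the Markov decision process obtained by fixing one player's strategy.

\section{Zero-sum Games}
In this section player-1 is the maximizer. Each statement about player-1 has a mirror image for player-2. We begin with two lemmas.

\begin{lemma}\label{verify}
Let $A_s,B_s$ be the matrices of $(w,h)$. In (a) and (b), assume that $f(s)^tA_sg(s)\ge0$ for all $s$.
\begin{itemize}
\item[(a)] If $s$ is recurrent for $Q(f,g)$, then $A_s(i,j)=0$ for all $i\in\supp f(s)$ and $j\in\supp g(s)$.
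\item[(b)] If also $f(s)^tB_sg(s)\ge0$ in every recurrent state, then $\Phi(f,g)\ge w$. If both hypotheses hold with equality, then $\Phi(f,g)=w$.
\item[(c)] If $f(s)$ is safe in every state, then $w_f\ge w$.
\end{itemize}
\end{lemma}
\begin{proof}
The assumption says $Qw\ge w$. By the maximum principle $w$ is constant on each recurrent class, which gives (a).

The numbers $f(s)^tB_sg(s)$ form the vector $r(f,g)+Qh-h-w$. The columns of $Q^*$ at transient states vanish, and $Q^*Q=Q^*$. Multiplying by $Q^*$ gives $\Phi(f,g)\ge Q^*w\ge w$, with equality in the stated case. This proves (b).

For (c), take any $g$. By (a) and safety, every column $j$ played in a recurrent state $s$ has $(f(s)^tB_s)_j\ge0$. So (b) applies.
\end{proof}

\begin{lemma}\label{select}
Let $M$ be a real matrix, $x\ge0$ a vector indexed by its rows, and $T\subseteq\supp x$. There is a vector $x'\ge0$ with
\[T\subseteq\supp x'\subseteq\supp x,\qquad x'^tM=x^tM,\qquad |\supp x'|\le|T|+\rank M.\]
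\end{lemma}
\begin{proof}
Choose $\delta>0$ with $x-\delta1_T\ge0$. By Carath\'eodory's theorem for cones, $(x-\delta1_T)^tM=z^tM$ for some $z\ge0$ supported on at most $\rank M$ elements of $\supp x$. Take $x'=z+\delta1_T$.
\end{proof}

The next theorem does not assume complete mixing. Part (b) shows that the extra actions in (a) are needed only for exact optimality.

\begin{theorem}\label{support}
Let $f$ be a strategy of player-1 in a zero-sum game.
\begin{itemize}
\item[(a)] There is an $f'$ with $w_{f'}\ge w_f$ and $|\supp f'(s)|\le\max(1,2n_s-2)$ for all $s$.
\item[(b)] For every $\epsilon>0$ there is an $f'$ with $w_{f'}\ge w_f-\epsilon e$ and $|\supp f'(s)|\le n_s$ for all $s$. If $w_f$ is constant, one may take $\epsilon=0$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $w=w_f$ and take $h$ from Result \ref{mdp}. By Lemma \ref{verify}(c), it is enough to find a safe action with small support in each state.

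Fix $s$, put $x=f(s)$ and $n=n_s$, and delete the rows outside $\supp x$. Let $N$ be the set of nonzero columns of $A_s$. Let $M$ be the matrix whose $j$th column is that of $A_s$ for $j\in N$, and that of $B_s$ for $j\notin N$. Then $x^tM\ge0$. A mixed action $x'$ is safe provided that $x'^tM\ge0$ and each column in $N$ has a nonzero entry in a row of $\supp x'$.

If the matrix game $M$ has positive value, Result \ref{matrix} gives an $x'$ with at most $n$ rows and $x'^tM>0$. This action is safe.

Otherwise $My\le0$ for some probability vector $y$. Since $x>0$ and $x^tMy\ge0$, we get $My=0$. Hence $\rank M\le n-1$. If $M=0$, any pure action is safe. If $M\neq0$, let $T$ index a basis of the row space, so that every nonzero column has a nonzero entry in $T$. After normalization, Lemma \ref{select} gives a safe action with at most $2\rank M\le2n-2$ rows.

(b) Let $\mu=\max_s w(s)^2$ and $\varphi(z)=z+\delta(z^2-\mu)$. Choose $\delta>0$ so small that $\delta\mu\le\epsilon$ and $\varphi$ is strictly increasing on $[\min w,\max w]$. Then $u=\varphi\circ w$ satisfies $w-\epsilon e\le u\le w$. If $w$ is constant, then $u=w$ for every $\delta$.

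If $f(s)$ is played against column $j$, the next state $s'$ satisfies
\[\mathbb E\,u(s')\ge\varphi(\mathbb E\,w(s'))\ge u(s).\]
By strict convexity, the two ends are equal only if $w(s')=w(s)$ almost surely. Form $N$ and $M$ as in (a), now from the matrices of $(u,h)$. Then $(x^tM)_j>0$ for $j\in N$. Also $(x^tM)_j\ge0$ for $j\notin N$, because replacing $w$ by $u$ can only increase $B_s$.

If $N\ne\emptyset$, Lemma \ref{select} with $T=\emptyset$ gives, after normalization, a safe action with at most $n$ rows. If $N=\emptyset$, Result \ref{matrix} gives one. By Lemma \ref{verify}(c), the resulting strategy guarantees $u$.
\end{proof}

The following games show that part (a) is sharp for every $n_s\geq 2$.

\begin{example}\label{arc}
Let $2\le n\le m\le2n-2$ and $k=m-n+1$. Split $\{1,\dots,n-1\}$ into $k$ nonempty directed paths, and close each path into a directed cycle through the vertex $0$. This digraph has $n$ vertices and $m$ arcs.

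The game has a state $s$ and two absorbing states $s_+,s_-$, with rewards $+1$ and $-1$ and one action for each player. In state $s$ the reward is always $-1$. Player-1 chooses an arc and player-2 chooses a vertex. The game moves to $s_+$ if the vertex is the head of the arc, moves to $s_-$ if it is the tail, and otherwise stays in $s$.

For a mixed action $x$, let $a_j$ and $b_j$ be the total weights of the arcs entering and leaving $j$. Then
\[\Phi(x,y)(s)=\frac{\sum_jy_j(a_j-b_j)}{\sum_jy_j(a_j+b_j)},\]
except that the payoff is $-1$ when the denominator vanishes. The uniform $x$ yields $0$ against every $y$, and the uniform $y$ yields $0$ against every $x$. So $v(s)=0$.

An action $x$ is optimal exactly when $a_j\ge b_j$ and $a_j>0$ for every $j$. Since $\sum a_j=\sum b_j$, this means that $x$ is constant and positive on each cycle. An optimal $y$ satisfies $y_{\rm head}\le y_{\rm tail}$ on every arc, so it is uniform. Thus the game is completely mixed, and every optimal strategy of player-1 uses all $m$ rows.

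The smallest non-square case is the following, where each entry shows the reward and the transition probabilities to $(s,s_+,s_-)$:
\[\begin{bmatrix}
-1/(0,0,1)&-1/(0,1,0)&-1/(1,0,0)\\
-1/(0,1,0)&-1/(0,0,1)&-1/(1,0,0)\\
-1/(0,0,1)&-1/(1,0,0)&-1/(0,1,0)\\
-1/(0,1,0)&-1/(1,0,0)&-1/(0,0,1)
\end{bmatrix}.\]
The optimal strategies are $(a,a,\frac12-a,\frac12-a)$ with $0<a<\frac12$, and $(\frac13,\frac13,\frac13)$. Whenever $m>n$, Result \ref{shap} shows that the $\beta$-discounted game is not completely mixed for any $\beta\in[0,1)$.\qed
\end{example}

We now describe the optimal strategies of an arbitrary completely mixed zero-sum game. Draw an arc $s\to s'$ whenever $q(s'|s,i,j)>0$ for some $(i,j)$. Call the closed communicating classes of this graph the \emph{ergodic classes}, and let $H$ be the set of all other states. The main difficulty is to show that a deviating player cannot keep the play in $H$ forever.

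\begin{theorem}\label{structure}
Let $\Gamma$ be a completely mixed zero-sum game with value $v$ and an optimal pair $(f^0,g^0)$. Put $A_s(i,j)=\sum_{s'}q(s'|s,i,j)v(s')-v(s)$.
\begin{itemize}
\item[(a)] Every state outside $H$ is square.
\item[(b)] A strategy $f$ is optimal if and only if $f(s)=f^0(s)$ for $s\notin H$, and $f(s)>0$ and $f(s)^tA_s=0$ for $s\in H$. The mirror statement holds for player-2.
\item[(c)] $\Phi(f,g)=v$ whenever at least one of $f,g$ is optimal.
\end{itemize}
In particular, $O_1$ and $O_2$ are relative interiors of polytopes, and
\[\dim O_1=\sum_{s\in H}(m_s-1-\rank A_s),\qquad \dim O_2=\sum_{s\in H}(n_s-1-\rank A_s).\]
\end{theorem}
\begin{proof}
Result \ref{mdp} gives vectors $h,h'$ for $f^0,g^0$. Let $B_s$ and $B'_s$ be the second matrices of $(v,h)$ and $(v,h')$. For all $s$,
\[f^0(s)^tA_s\ge0,\qquad A_sg^0(s)\le0,\qquad f^0(s)^tB_s\ge0,\qquad B'_sg^0(s)\le0.\]
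Both strategies are positive, so $f^0(s)^tA_s=0$ and $A_sg^0(s)=0$. These two equations hold for every optimal pair.

Put $d=h-h'$ and $Q=Q(f^0,g^0)$. Then
\begin{equation}\label{diff}
B_s(i,j)-B'_s(i,j)=\sum_{s'}q(s'|s,i,j)d(s')-d(s),\qquad\text{and hence}\qquad Qd\ge d.
\end{equation}
Every arc of the graph has positive probability under $Q$. So the recurrent classes of $Q$ are the ergodic classes.

\medskip\noindent\emph{Step 1: states outside $H$.}
Let $s\notin H$. By Lemma \ref{verify}(a), $A_s=0$. By \eqref{diff}, $d$ is constant on each ergodic class, so $B_s=B'_s$. This matrix game therefore has value $0$.

Each of its optimal strategies for player-1 is safe. By Lemma \ref{verify}(c), it can replace $f^0(s)$ without loss of optimality, so it is positive. The same holds for player-2. Thus $B_s$ is a completely mixed matrix game. By Result \ref{matrix} it is square, and $f^0(s),g^0(s)$ are its only optimal strategies. Their positivity gives
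\begin{equation}\label{eq}
f^0(s)^tB_s=0,\qquad B'_sg^0(s)=0\qquad(s\notin H).
\end{equation}
Repeat this argument with any $f\in O_1$ and the same $g^0,h'$. It shows that $f(s)$ is optimal in $B'_s$, so $f(s)=f^0(s)$. Together with its mirror image, this proves (a) and the necessity in (b).

\medskip\noindent\emph{Step 2: an ordering of $H$.}
For $s\in U\subseteq H$, call an entry $(i,j)$ of $s$ an \emph{exit from $U$} if $A_s(i,j)\ne0$, or if $q(s'|s,i,j)>0$ for some $s'\notin U$. We shall list $H$ as $s_1,\dots,s_L$ so that
\begin{equation}\label{order}
\text{every row and every column of $s_l$ contains an exit from }U_l=H\setminus\{s_1,\dots,s_{l-1}\}.
\end{equation}
Suppose that $s_1,\dots,s_{l-1}$ have been chosen. We first record a consequence.
\begin{itemize}
\item[$(*)$] Let $f(s)^tA_s=0$ for all $s$, let $f$ be positive in $s_1,\dots,s_{l-1}$, and let $g$ be arbitrary. Then every recurrent class $C$ of $Q(f,g)$ that meets $H$ lies in $U_l$, and no exit from $U_l$ is played in $C$.
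\end{itemize}
Indeed, $S\setminus H$ is closed, so $C\subseteq H=U_1$. If $C\subseteq U_p$, then no exit from $U_p$ is played in $C$, by Lemma \ref{verify}(a) and because $C$ is closed. For $p<l$, such an exit is played with positive probability in $s_p$, whichever column player-2 uses. Hence $s_p\notin C$ and $C\subseteq U_{p+1}$. Induction on $p$ proves $(*)$. Its mirror image holds too.

Now suppose that $U=U_l$ is nonempty. Let $U'$ be the set on which $d$ attains its maximum over $U$. If a state of $U'$ has no exit from $U$, then all its successors lie in $U$, and $Qd\ge d$ forces them to lie in $U'$. But $H$ contains no nonempty closed set. So some $s\in U'$ has an exit from $U$.

Fix this $s$. Let $I$ and $J$ be the sets of its rows and columns that contain no exit from $U$. Both are proper subsets. We shall prove that they are empty. Let $D$ and $D'$ be the $I\times J$ submatrices of $B_s$ and $B'_s$. Their entries lead only to $U$, where $d\le d(s)$. So \eqref{diff} gives
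\begin{equation}\label{compare}
D\le D'.
\end{equation}
We claim that, for $\xi\in\mathbb R^I$ and $\eta\in\mathbb R^J$,
\begin{equation}\label{monotone}
\xi^tD\ge0\ \Longrightarrow\ \xi\ge0,\qquad\qquad D'\eta\le0\ \Longrightarrow\ \eta\ge0.
\end{equation}
Suppose that $\xi^tD\ge0$ and that $\xi$ has a negative coordinate. Extend $\xi$ by zeros. Let $\tau>0$ be the first time at which a coordinate of $f^0(s)+\tau\xi$ vanishes. The coordinates outside $I$ remain positive, so this vector can be normalized to a mixed action $x$. The rows of $A_s$ in $I$ vanish, so $x^tA_s=0$. Also $(x^tB_s)_j\ge0$ for $j\in J$.

Let $f$ be $f^0$ with $f^0(s)$ replaced by $x$, and take any $g$. If $s$ is recurrent for $Q(f,g)$, then by $(*)$ no exit from $U$ is played in $s$. All these exits lie in rows outside $I$, and $x$ uses each such row. Therefore $\supp g(s)\subseteq J$, and $x^tB_sg(s)\ge0$. In the other states $f$ agrees with $f^0$. Lemma \ref{verify}(b) gives $\Phi(f,g)\ge v$. So $f$ is optimal and not completely mixed, a contradiction. The second implication in \eqref{monotone} is the mirror image of the first.

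Applying \eqref{monotone} to $\pm\xi$ and $\pm\eta$ shows that $\xi\mapsto\xi^tD$ and $\eta\mapsto D'\eta$ are injective. Hence $|I|=|J|$. If this number is positive, then $D$ and $D'$ are invertible. Put $\xi^t=e^tD^{-1}$ and $\eta=-(D')^{-1}e$. Both vectors are nonzero, and they are nonnegative by \eqref{monotone}. Now \eqref{compare} gives
\[0<e^t\eta=\xi^tD\eta\le\xi^tD'\eta=-\xi^te<0,\]
which is impossible. So $I=J=\emptyset$, and $s_l=s$ satisfies \eqref{order}.

\medskip\noindent\emph{Step 3: conclusion.}
Let $f$ satisfy the conditions in (b), and let $g$ be arbitrary. By $(*)$ with $l=L+1$, no state of $H$ is recurrent for $Q(f,g)$. By \eqref{eq}, the equality case of Lemma \ref{verify}(b) applies, and $\Phi(f,g)=v$. Together with its mirror image, this proves the sufficiency in (b), and also (c).

Finally, the space $\{x:x^tA_s=0\}$ has dimension $m_s-\rank A_s$ and contains a positive vector. This and its mirror image give the dimension formulas.
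\end{proof}

We can now state the exact replacement for Kaplansky's condition $m=n$.

\begin{theorem}\label{format}
A list $(m_s,n_s)_{s\in S}$ is the format of a completely mixed undiscounted zero-sum game if and only if one of the following holds.
\begin{itemize}
\item[(a)] Every state is square.
\item[(b)] At least two states are square, and every non-square state satisfies $m_s\le2n_s-2$ and $n_s\le2m_s-2$.
\end{itemize}
\end{theorem}
\begin{proof}
Let the game be completely mixed. Theorem \ref{support}(a), applied to optimal strategies, gives $m_s\le\max(1,2n_s-2)$ and $n_s\le\max(1,2m_s-2)$. If either number of actions is $1$, the state is therefore $1\times1$. So the inequalities in (b) hold in every non-square state.

If fewer than two states are square, Theorem \ref{structure}(a) shows that there is only one ergodic class. Then $Q(f^0,g^0)$ has one recurrent class for an optimal pair $(f^0,g^0)$, so $v$ is constant. Theorem \ref{support}(b) with $\epsilon=0$ gives $m_s\le n_s\le m_s$ for all $s$.

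Conversely, make each square state absorbing, with reward matrix $m_s\mathrm{Id}$. This matrix game has value $1$, and its unique optimal strategies are uniform and equalize the payoff. This settles (a).

In case (b), call one square state $s_+$. Call another $s_-$, and subtract $2$ from all its rewards. In each state with $m_s>n_s$, use the rules of Example \ref{arc}. In each state with $n_s>m_s$, use the mirror image: transpose, negate the reward, and exchange $s_+$ and $s_-$. Optimal strategies must be uniform in the square states, and then give $\pm1$ in $s_\pm$ whatever the opponent does. So in each remaining state they are exactly those found in Example \ref{arc} or in its mirror image.
\end{proof}

Nothing more can be said about the affine type of the polytopes in Theorem \ref{structure}.

\begin{proposition}\label{poly}
For any nonempty polytopes $P_1,P_2$ there is a completely mixed zero-sum game with four states in which $O_k$ is affinely isomorphic to the relative interior of $P_k$, for $k=1,2$.
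\end{proposition}
\begin{proof}
Take affine functions defining the facets of $P_1$ in its affine hull, scaled by positive constants so that their sum is $1$. They map the relative interior of $P_1$ isomorphically onto a set
\[\{u\in\mathbb R^p:\ u>0,\ e^tu=1,\ u^tK=0\},\]
where $K$ is a $p\times c$ matrix with independent columns. If $P_1$ is a point, take $p=1$ and $c=0$.

Define a matrix $A$ with rows $(a,+)$ and $(a,-)$ for $1\le a\le p$, and with $p+c+1$ columns. For $a\le p$, column $a$ has $\pm1$ in row $(a,\pm)$ and zeros elsewhere. Column $p+l$ has $K(a,l)$ in both rows $(a,\pm)$. The last column is minus the sum of the others. Scale $A$ so that its entries lie in $[-1,1]$. The first $p+c$ columns are independent, so the kernel of $A$ is spanned by $e$.

Take $s_\pm$ as in Example \ref{arc}, and a state $s$ with these rows and columns and reward $-1$. The zero entries in the first $p$ columns stay in $s$. Every other entry moves to $s_\pm$ with probability $(1\pm A(i,j))/2$. The payoff of $(x,y)$ has the sign of $x^tAy$ if absorption is possible, and is $-1$ otherwise.

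Hence the uniform $y$ guarantees $0$, and so does every $x>0$ with $x^tA=0$. Such an $x$ exists, so $v(s)=0$. An optimal $y$ has $Ay\le0$. Multiplying by such an $x$ gives $Ay=0$, so $y$ is uniform.

An optimal $x$ has $x^tA\ge0$, and $Ae=0$ gives $x^tA=0$. So $x_{(a,+)}=x_{(a,-)}$. This number is positive, since otherwise column $a$ yields $-1$. Thus the optimal $x$ are exactly the vectors $x_{(a,\pm)}=u_a/2$ with $u$ in the displayed set. Add a fourth state with the mirror construction for $P_2$.
\end{proof}

\section{Non-zerosum games}
In this section both players maximize. The support bound changes from $2n-2$ to $2n$.

\begin{theorem}\label{nzsupport}
If $(f,g)$ is an NE, then there is an NE $(f',g')$ with the same payoff vectors such that $|\supp f'(s)|\le2n_s$ and $|\supp g'(s)|\le2m_s$ for all $s$.
\end{theorem}
\begin{proof}
It is enough to obtain the bound for one player in one state $s$, leaving the other mixed actions and the payoffs unchanged. Put $v^k=\Phi^k(f,g)$ and $Q=Q(f,g)$.

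Apply Result \ref{mdp} to $f$, with reward $-r^2$ and $w=-v^2$, and call the matrices $A,B$. Apply it to $g$, with reward $r^1$ and $w=v^1$, and call the matrices $\hat A,\hat B$. Omitting the state from the notation, we have everywhere
\[f^tA\ge0,\qquad f^tB\ge0,\qquad\hat Ag\le0,\qquad\hat Bg\le0.\]
Since $Qv^k=v^k$, we have $f^tAg=f^t\hat Ag=0$ in every state. The vectors formed by the numbers $f^tBg$ and $f^t\hat Bg$ each have constant sign and are annihilated by $Q^*$. So they vanish in every recurrent state of $Q$.

Put $x=f(s)$, delete the rows outside $\supp x$, and form $N$ and $M$ from $A_s,B_s$ as in Theorem \ref{support}(a). For each $j\in N$, put into $T$ one row $i$ with $A_s(i,j)\ne0$. If some column is outside $N$, put one further row $i_0$ into $T$, as follows. If $s$ is recurrent for $Q$, the row $i_0$ is arbitrary. If $s$ is transient, fix a shortest path of $Q$ from $s$ to a recurrent state, and choose $i_0$ so that its first step has positive probability under $(i_0,g(s))$.

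Then $1\le|T|\le n_s$. Lemma \ref{select} gives a mixed action $x'$ with at most $2n_s$ rows, with $T\subseteq\supp x'\subseteq\supp x$, and with $x'^tM=c\,x^tM$ for some $c>0$. Let $f'$ be $f$ with $x'$ in state $s$.

The action $x'$ is safe. So by Lemma \ref{verify}(c), player-2 obtains at most $v^2$ against $f'$. Player-1 still obtains at most $v^1$ against $g$. It remains to prove that $\Phi^k(f',g)=v^k$.

We have $x'^tA_sg(s)=c\,x^tA_sg(s)=0$. Also $x'^t\hat A_sg(s)=0$, because $\hat A_sg(s)$ vanishes on $\supp x$.

Next, every recurrent state of $Q'=Q(f',g)$ is recurrent for $Q$. To see this, note that every transition possible under $Q'$ is possible under $Q$. A recurrent class of $Q'$ that avoids $s$ is a recurrent class of $Q$. If $s$ is recurrent for both chains, its $Q'$-class is contained in its $Q$-class. Finally, if $s$ is transient for $Q$, it is transient for $Q'$. When $N$ contains every column, this follows from Lemma \ref{verify}(a). Otherwise the chosen path survives in $Q'$ and ends in a state from which $s$ cannot be reached.

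If $s$ is recurrent for $Q$, then $\hat B_sg(s)$ vanishes on $\supp x$, so $x'^t\hat B_sg(s)=0$. In this case $\supp g(s)$ avoids $N$, by Lemma \ref{verify}(a), and so $x'^tB_sg(s)=c\,x^tB_sg(s)=0$. The equality case of Lemma \ref{verify}(b) now applies to $(f',g)$ for both reward functions.
\end{proof}

For the lower bound we use a state that admits an equilibrium only when the payoff in another state has a prescribed value.

\begin{lemma}\label{test}
Let $s$ be a state of $\Gamma$ from which all payoffs lie in $[-1,1]$, and let $c\in[-1,1]^2$. One can add a $3\times3$ state $\hat s$ and three absorbing $1\times1$ states, none reachable from $\Gamma$, with the following properties.
\begin{itemize}
\item[(a)] The restrictions to $\Gamma$ of the NE of the enlarged game are exactly the NE of $\Gamma$ with payoff pair $c$ in $s$.
\item[(b)] Every NE of the enlarged game is completely mixed in $\hat s$.
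\end{itemize}
\end{lemma}
\begin{proof}
Number the rows and columns of $\hat s$ by $0,1,2$, and take
\[\begin{bmatrix}
\diamond&(1,2)&(1,0)\\
(2,1)&(2,-2)^*&(-2,2)^*\\
(0,1)&(-2,2)^*&(2,-2)^*
\end{bmatrix}.\]
An unstarred pair is paid and the game stays in $\hat s$. A starred entry moves to an absorbing state with the indicated rewards. The entry $\diamond$ moves to $s$ with probability $\frac12$, and otherwise to an absorbing state with rewards $-c$. The immediate rewards in the entries that leave $\hat s$ are irrelevant, and we take them to be zero.

A pair of strategies is an NE exactly when its restriction $(f,g)$ is an NE of $\Gamma$ and its actions $(x,y)$ in $\hat s$ are in equilibrium when $\diamond$ absorbs with payoff
\[z=\tfrac12\bigl((\Phi^1(f,g)(s),\Phi^2(f,g)(s))-c\bigr)\in[-1,1]^2.\]
So we analyze an equilibrium $(x,y)$ of this reduced game. Put $X=x_1+x_2$ and $Y=y_1+y_2$.

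If $X=0$, the only best reply of player-2 is column $1$, and player-1 then gains by switching to row $1$. If $Y=0$, the only best reply of player-1 is row $1$, and player-2 then gains by switching to column $2$. Hence $X,Y>0$, and the game leaves $\hat s$.

Player-1's payoff is then an average of the payoffs of the pure rows against $y$. The weight of row $i$ is proportional to $x_i$ times its probability of leaving. So each row of positive weight is a best reply, and likewise for columns.

Rows $1$ and $2$ give player-1 the payoffs $\pm2(y_1-y_2)/Y$. Columns $1$ and $2$ give player-2 the payoffs $\mp2(x_1-x_2)/X$. If $y_1>y_2$, then $x_2=0$, which forces $y_1=0$, a contradiction. The case $y_2>y_1$ is excluded in the same way. So $y_1=y_2>0$. Both these columns are best replies, so $x_1=x_2>0$. Both equilibrium payoffs are therefore $0$.

If $y_0=0$, row $0$ gives player-1 the payoff $1$. If $x_0=0$, column $0$ gives player-2 the payoff $1$. Thus $x_0,y_0>0$. Row $0$ and column $0$ are then best replies, so $z=(0,0)$.

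Conversely, if $z=(0,0)$, the uniform pair is an equilibrium, since every deviation yields $0$.
\end{proof}

\begin{theorem}\label{nzformat}
There is a completely mixed undiscounted two-person game, not required to be zero-sum, with an $m\times n$ state if and only if $m\le2n$ and $n\le2m$.
\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{nzsupport}. For $m=n$ use a completely mixed matrix game. By symmetry we may assume $n<m\le2n$.

Split $\{1,\dots,n\}$ into $m-n$ nonempty directed paths, and close each into a cycle through the vertex $0$. This digraph has $m$ arcs. In state $s$, player-1 chooses an arc and player-2 chooses a vertex $j\ne0$.

If $j$ is not an end of the arc, both players receive $1$ and the game stays in $s$. Otherwise the game moves to an absorbing $1\times1$ state with the following rewards. Player-2 receives $-1$ if $j$ is the head and $+1$ if $j$ is the tail. Player-1 receives the opposite amount if the arc avoids $0$, and receives $0$ if it does not. Take the immediate rewards in these entries to be zero.

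Under the uniform pair, every pure deviation leads to absorption with expected payoff $0$ to the deviator. So this pair is an NE with payoff $(0,0)$.

Now let $(x,y)$ be any NE with payoff $(0,0)$, and consider a cycle $0\to j_1\to\dots\to j_p\to0$. The last arc would give player-1 the payoff $1$ if $y_{j_p}=0$. The arc $j_l\to j_{l+1}$ would give a positive payoff if $y_{j_{l+1}}>y_{j_l}$. Therefore $y_{j_1}\ge\dots\ge y_{j_p}>0$, and so $y>0$.

Let $a_j$ and $b_j$ be the weights of the unique arcs entering and leaving $j\ne0$. No column gives player-2 a positive payoff, so $a_j+b_j>0$ and $b_j\le a_j$. Player-2's payoff is zero, so $\sum_jy_j(b_j-a_j)=0$. Hence $a_j=b_j>0$ for all $j\neq0$. Every arc has a nonzero end, so $x>0$.

Apply Lemma \ref{test} to $s$ with $c=(0,0)$. The enlarged game has an NE, and all its NE are completely mixed.
\end{proof}

The equalizer rule for an NE $(f,g)$ asserts that $\Phi^1(f',g)=\Phi^1(f,g)$ and $\Phi^2(f,g')=\Phi^2(f,g)$ for all $f',g'$. By Theorem \ref{structure}(c) it holds in every completely mixed zero-sum game. The next example shows that the zero-sum hypothesis cannot be dropped.

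\begin{example}\label{noeq}
Take two $1\times2$ states $s_1,s_2$, each with rewards $(0,-1)$. In each of them player-2 either passes to the other state or stops. Stopping in $s_1$ leads to an absorbing state with rewards $(1,0)$. Stopping in $s_2$ leads to an absorbing state with rewards $(-1,0)$.

Let $p_1,p_2$ be the stopping probabilities. Every $(p_1,p_2)\ne(0,0)$ is an NE and gives player-2 the payoff $0$. Player-1's payoffs in $s_1,s_2$ are the unique solution of
\[u_1=p_1+(1-p_1)u_2,\qquad u_2=-p_2+(1-p_2)u_1.\]
Thus $(u_1,u_2)=(\frac13,-\frac13)$ if and only if $p_1=p_2=\frac12$.

Apply Lemma \ref{test} to $s_1$ with $c=(\frac13,0)$, and then to $s_2$ with $c=(-\frac13,0)$. The resulting game is completely mixed. In every NE, player-2 receives $0$ from $s_1$, but would receive $-1$ by always passing. So no NE satisfies the equalizer rule.\qed
\end{example}

This contradicts the equalizer rule stated in Section 4 of \cite{dpr} for completely mixed undiscounted games with arbitrary transitions. The argument there evaluates a deviation at the first state reached outside $H$. In Example \ref{noeq} the deviation never leaves $H$.

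\section{Open Problem}
Theorem \ref{format} describes whole formats of zero-sum games, whereas Theorem \ref{nzformat} describes one state at a time and uses auxiliary states. We do not know which whole formats occur for completely mixed undiscounted non-zerosum games. A first case is that of a single non-absorbing state with $n\ge2$ columns, all other states being absorbing and $1\times1$. By Example \ref{arc} and Theorem \ref{nzsupport}, the largest possible number of rows is then between $2n-2$ and $2n$.

\begin{thebibliography}{99}
\bibitem{babu} {\sc S. Babu, N. Krishnamurthy, and T. Parthasarathy}, {\em Stationary, completely mixed and symmetric optimal and equilibrium strategies in stochastic games}, International Journal of Game Theory, 46 (2017).

\bibitem{bks} {\sc H. F. Bohnenblust, S. Karlin, and L. S. Shapley}, {\em Solutions of discrete, two-person games}, in Contributions to the Theory of Games I, Princeton University Press, 1950, pp. 51--72.

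\bibitem{bbl} {\sc B. Bordais, P. Bouyer, and S. Le Roux}, {\em Optimal strategies in concurrent reachability games}, arXiv:2110.14724.

\bibitem{dpr} {\sc P. Das, T. Parthasarathy, and G. Ravindran}, {\em On completely mixed stochastic games}, arXiv:1703.04619 (revised version, which includes non-zerosum games).

\bibitem{davis} {\sc C. Davis}, {\em Theory of positive linear dependence}, American Journal of Mathematics, 76 (1954), pp. 733--746.

\bibitem{dubey} {\sc D. Dubey, S. K. Neogy, and D. Ghorui}, {\em Completely mixed strategies for generalized bimatrix and switching controller stochastic game}, Dynamic Games and Applications, 7 (2017), pp. 535--554.

\bibitem{everett} {\sc H. Everett}, {\em Recursive games}, in Contributions to the Theory of Games III, Princeton University Press, 1957, pp. 47--78.

\bibitem{filar} {\sc J. A. Filar}, {\em The completely mixed single-controller stochastic game}, Proceedings of the American Mathematical Society, 95 (1985), pp. 585--594.

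\bibitem{ftv} {\sc J. Flesch, F. Thuijsman, and O. J. Vrieze}, {\em Simplifying optimal strategies in stochastic games}, SIAM Journal on Control and Optimization, 36 (1998), pp. 1331--1347.

\bibitem{gale} {\sc D. Gale and S. Sherman}, {\em Solutions of finite two-person games}, in Contributions to the Theory of Games I, Princeton University Press, 1950, pp. 37--49.

\bibitem{gillette} {\sc D. Gillette}, {\em Stochastic games with zero stop probabilities}, in Contributions to the Theory of Games III, Princeton University Press, 1957, pp. 179--187.

\bibitem{hk} {\sc A. Hordijk and L. C. M. Kallenberg}, {\em Linear programming and Markov decision chains}, Management Science, 25 (1979), pp. 352--362.

\bibitem{kap} {\sc I. Kaplansky}, {\em A contribution to von Neumann's theory of games}, Annals of Mathematics, 46 (1945), pp. 474--479.

\bibitem{shapley} {\sc L. S. Shapley}, {\em Stochastic games}, Proceedings of the National Academy of Sciences, 39 (1953), pp. 1095--1100.

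\bibitem{snow} {\sc L. S. Shapley and R. N. Snow}, {\em Basic solutions of discrete games}, in Contributions to the Theory of Games I, Princeton University Press, 1950, pp. 27--35.

\bibitem{steinitz} {\sc E. Steinitz}, {\em Bedingt konvergente Reihen und konvexe Systeme}, Journal f\"ur die reine und angewandte Mathematik, 146 (1916), pp. 1--52.

\bibitem{vrieze} {\sc O. J. Vrieze}, {\em Characterization of optimal stationary strategies in undiscounted stochastic games}, Report BW 102/79, Mathematisch Centrum, Amsterdam, 1979.
\end{thebibliography}
\end{document}
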